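# Change Points Can Leak Between Topics: Fine-Grained Detection with Pitman-Yor Process and a Growing Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-grained change point detection aims to say which topic of a text stream has changed. The TOPIC-PYP model of Wang et al. (2025) does this with Pitman-Yor priors, chosen for their suitability to growing, power-law vocabularies. We ask whether a change stays in its own topic when the dictionary really grows. We fix the number of topics, the number of moments and the document length (at least three), assume linearly independent topics, and let the number of documents increase. Suppose that only one topic changes, and that it has a power-law tail, supplies almost all rare words, and uses almost all of them on only one side of the change. We prove that the posterior then reports change points in at least two topics. This holds for every Dirichlet parameter $\gamma\le1$ and every fixed threshold for removing rare words. For small $\gamma$, it reports change points in all topics. The failure is caused by the latent topic labels: given the true labels, the same prior is consistent for arbitrary topics of infinite support. Finally, for an unpruned dictionary of size $V$, we show that the log-prior penalty per change point needed to stop the leak has critical order $V$.

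**Keywords:** Change Point Detection, Pitman-Yor Process, Posterior Consistency, Topic Models, Zipf's Law

## 1. Introduction

Collections of news, papers and posts are now too large to follow by reading, and topic models are widely used to monitor them. An analyst usually wants to know both when a collection changed and which of its topics was responsible. The second task is called *fine-grained* change point detection.

There are two main approaches. Two-stage methods estimate the topics and then compare the estimates over time (Bruggermann et al., 2016). Unified methods infer topics and change points together (Lu et al., 2022). TOPIC-PYP (Wang et al., 2025) is a unified method in which every topic has its own change points, and each segment of a topic receives a word distribution from a Pitman-Yor process (PYP). Its authors motivate the PYP by the growth of the vocabulary and the importance of rare words. Their consistency theorem, however, is stated for a fixed dictionary.

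In this work, we let the dictionary grow and ask: *can a real change in one topic make the posterior report a change in another?* We call this *leakage*. The question arises from the particular design of TOPIC-PYP, in which topics have separate change points but compete for the same words. Our answer has three parts.

First, leakage occurs at the published hyperparameters. We consider identifiable topics and a single change, in a power-law topic that dominates the rare vocabulary and shares little of it across the change. The posterior probability that at most one topic has change points is then exponentially small in the dictionary size $V$.

Second, for power-law topics that change one at a time, a stronger prior penalty restores consistency. Without pruning, a log-penalty that is a small multiple of $V$ is insufficient. Any log-penalty of larger order than $V$, and of smaller order than the corpus size, is sufficient.

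Third, if the true topic of each word is supplied, the original prior is consistent for all topics of infinite support, with no tail or entropy condition. Leakage is therefore a cost of inferring labels and change points jointly.

The mechanism is as follows. A word seen only a few times never has a well-determined topic, so an unchanged topic can collect a positive fraction of the rare words of the changing topic. These words lie on one side of the change. Each repeated one multiplies the evidence for splitting the unchanged topic by a constant. Together they carry a vanishing share of the corpus, but their number is of order $V$.

Section 2 reviews earlier work. Section 3 describes the setting and states the results, and Section 4 discusses their limits. The proofs are in Appendix A.

## 2. Related Work

### 2.1 Topic models and change point detection

The closest work is Wang et al. (2025), whose Theorem 1 states that the change points are recovered when the dictionary is fixed. Since the posterior is symmetric in the topics, any such statement must be read up to relabeling. Nguyen (2015) studied posterior contraction of topics over a fixed dictionary. Bose and Mukherjee (2021) detected changes in topic proportions, and Milošević and Perović (2026) detected changes in the frequencies of a fixed list of words. Cirkovic and Wang (2026) obtained power-law word counts from heavy-tailed document lengths, again over a finite dictionary. To our knowledge, the attribution of a change to the correct topic by a posterior with a growing dictionary has not been studied.

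### 2.2 Consistency of Dirichlet and Pitman-Yor priors

The PYP estimates a discrete distribution consistently (James, 2008), but model selection is more delicate. Freedman and Diaconis (1983) showed that mixtures of consistent priors on the integers can be inconsistent. Petrone and Raftery (1997) showed that the discreteness of the Dirichlet process can distort change point inference for continuous data. Miller and Harrison (2014) proved that PYP mixtures are inconsistent for the number of components. We borrow their strategy of comparing posterior masses by moving observations and counting preimages. Our setting differs from theirs in that the number of topics is correct and the true configuration has positive prior probability.

## 3. Methodology

### 3.1 Model description

There are $K$ topics and $T$ moments, and each moment has $D$ documents of length $N$. We fix $K,T,N$ and let $n=TDN\to\infty$. Words are positive integers, and an occurrence of a word is a *token*. The true topics $\phi^*_{k,t}$ are fixed distributions on the words. Each document at moment $t$ independently draws $\theta\sim\mathrm{Dir}(\alpha,\dots,\alpha)$. Each of its tokens then draws a label $z$ from $\theta$ and a word from $\phi^*_{z,t}$. The true change indicators are $i^*_{k,t}=1\{\phi^*_{k,t}\ne\phi^*_{k,t-1}\}$.

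The dictionary is built from the corpus, as in practice. Let $M_v$ be the count of word $v$, and fix a threshold $m_0\ge1$. The dictionary is $\mathcal V=\{v:M_v\ge m_0\}$, of size $V$. Tokens of other words are deleted, and $W$ denotes the remaining corpus. We fit TOPIC-PYP on $\mathcal V$:

1. *Change points.* Draw $\pi_k\sim\mathrm{Beta}(\lambda_0,\lambda_1)$, and $i_{k,t}\sim\mathrm{Bernoulli}(\pi_k)$ for $t\ge2$.
2. *Topics.* Draw $h_k\sim\mathrm{Dir}(\gamma,\dots,\gamma)$. For each segment of topic $k$, draw a word distribution from $\mathrm{PYP}(a,b,h_k)$.
3. *Documents.* Generate labels and words as above.

Write $I=(i_{k,t})$ for the configuration, $\Phi=(\phi_{k,t})$ for the topics, $Z$ for the labels, and $\Pi(\cdot\mid W)$ for the exact posterior. A topic is *static* if it has no change point.

The hyperparameters $a\in(0,1)$ and $b,\gamma,\alpha,\lambda_0>0$ are fixed. We allow $\lambda_1\ge1$ to depend on $n$ and $V$. If $I$ has $|I|$ change points, its prior probability $p(I)$ is within constant factors of $\lambda_1^{-|I|}$. Thus $\log\lambda_1$ is the penalty per change point.

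### 3.2 The Pitman-Yor process

Fix $I$ and $Z$, and consider one topic with $S$ segments. Let $x_{sv}$ be its count of word $v$ in segment $s$. Put $x_v=(x_{sv})_s$ and $n_s=\sum_vx_{sv}$. Summing Equation (A.5) of Wang et al. (2025) over the table counts $\tau_{sv}$ gives the marginal likelihood

$$\mathcal L=\sum_\tau\frac{\prod_v(\gamma)_{|\tau_v|}}{(\gamma V)_{\mathcal T}}\prod_{s=1}^S\left\{\frac{a^{\mathcal T_s}(b/a)_{\mathcal T_s}}{(b)_{n_s}}\prod_v\mathsf S^{x_{sv}}_{\tau_{sv}}\right\};$$

see also Buntine and Hutter (2010). Here $(\cdot)_j$ is the rising factorial, $|\tau_v|=\sum_s\tau_{sv}$, $\mathcal T_s=\sum_v\tau_{sv}$ and $\mathcal T=\sum_s\mathcal T_s$. The generalized Stirling numbers satisfy

$$\mathsf S^{x+1}_\tau=\mathsf S^x_{\tau-1}+(x-a\tau)\mathsf S^x_\tau,\qquad\sum_x\mathsf S^x_\tau\frac{z^x}{x!}=\frac{\{1-(1-z)^a\}^\tau}{a^\tau\tau!}.\tag{1}$$

We separate the words with an auxiliary variable, in the spirit of the latent-variable representations of James et al. (2009) and James (2025). For a positive probability vector $\rho=(\rho_0,\dots,\rho_S)$, put $Y(z)=\sum_{s\ge1}\rho_s\{1-(1-z_s)^a\}$ and define

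$$F(x;\rho)=\sum_\tau(\gamma)_{|\tau|}\prod_{s=1}^S(a\rho_s)^{\tau_s}\mathsf S^{x_s}_{\tau_s}=\partial_z^x\{1-Y(z)\}^{-\gamma}\Big|_{z=0},\tag{2}$$

$$\widetilde{\mathcal L}=\frac1{\prod_sn_s!}\int\rho_0^{\gamma V}\prod_vF(x_v;\rho)\,d\rho_1\cdots d\rho_S.\tag{3}$$

The Dirichlet integral gives

$$\int\rho_0^{\gamma V}\prod_s\rho_s^{\mathcal T_s}\,d\rho=\frac{\prod_s\mathcal T_s!}{(\gamma V)_{\mathcal T}}\cdot\frac{\gamma V}{(\gamma V+\mathcal T)_{S+1}}.$$

Moreover, $(b)_j/j!$ and $(b/a)_j/j!$ lie between $n^{-C}$ and $n^C$ for $j\le n$. A term-by-term comparison therefore yields, uniformly in the counts,

$$n^{-C}\le\mathcal L/\widetilde{\mathcal L}\le n^C.\tag{4}$$

All effects studied below exceed every power of $n$, so we can work with (3).

### 3.3 Posterior consistency

Fix $\sigma\in(0,1)$. For a nonnegative sequence $p$ with sum at most one, define

$$\bar A(p)=\limsup_{y\downarrow0}\,y^\sigma\,\#\{v:p_v\ge y\},$$

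and write $A(p)$ when the limit exists. This measures the supply of rare words. A Zipf law $p_v\sim cv^{-1/\sigma}$ has $A(p)=c^\sigma$, and a lighter tail has $A(p)=0$. We use the following assumptions.

- **(A1)** $N\ge3$, and the $K$ true topics are linearly independent at each moment.
- **(A2)** $\bar A(\phi^*_{k,t})<\infty$ for all $k,t$, and at most one topic changes at any moment.
- **(A3)** There is exactly one change. Topic 1 passes from $\psi^-$ to $\psi^+$ at moment $t_0$, and the other topics $\phi^*_2,\dots,\phi^*_K$ are static. The limits $A(\psi^\pm)$ exist, their sum $A_*$ is positive and finite, and
$$\bar A\big(\min(\psi^-,\psi^+)\big)+\sum_{k\ge2}\bar A(\phi^*_k)\le\eta A_*.\tag{5}$$

Assumption (A1) makes the topics identifiable, and (A3) implies (A2).

**Theorem 1** *Let $K,T\ge2$ and $0<\gamma\le1$. There are constants $\eta,c>0$, depending only on $K,T,N,m_0,\sigma$ and the fixed hyperparameters, with the following property. Under (A1), (A3) and $\log\lambda_1\le\eta V$, the dictionary size $V$ has order $n^\sigma$, and with probability tending to one,*

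$$\Pi(\text{at most one topic has a change point}\mid W)\le e^{-cV}.$$

*There is also $\gamma_0>0$, depending only on the same quantities other than $\gamma$, such that for $\gamma\le\gamma_0$ the bound strengthens to*

$$\Pi(\text{some topic is static}\mid W)\le e^{-cV}.$$

Appendix A.4 contains the proof. The first bound covers the values $a=0.5$, $b=5$, $\gamma=0.1$ and $(\lambda_0,\lambda_1)=(2,5)$ of Wang et al. (2025), as well as their frequency threshold $m_0=20$.

As an example, take $\sigma=1/2$, $\psi^+_v\propto v^{-2}$, $\psi^-_v\propto v^{-3}$ and $\phi^*_{k,v}\propto v^{-k-2}$, so that one topic broadens its vocabulary. The left side of (5) is zero. It remains zero if $\psi^+$ is replaced by $(1-\varepsilon)\psi^-+\varepsilon\psi^+$, so the change can be arbitrarily small in total variation. The example works for every $N\ge3$. By a diagonal argument, inconsistency also holds when $N\to\infty$ slowly enough. Since $\eta>0$, the theorem also includes cases in which all topics have the same Zipf exponent.

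Next we show that the data do identify the changing topic, and that a larger penalty recovers it. Put $\Xi=n^\sigma$ if $m_0=1$, and $\Xi=n^\sigma\log n$ otherwise.

**Theorem 2** *Assume (A1) and (A2). If $(\log\lambda_1)/\Xi\to\infty$ and $(\log\lambda_1)/n\to0$ in probability, then*

$$\Pi(I\text{ equals }I^*\text{ up to a permutation of the topics}\mid W)\to1$$

*in probability.*

This is proved in Appendix A.5. For $m_0=1$, Theorems 1 and 2 show that the critical order of $\log\lambda_1$ is $V$. For every $m_0$, a penalty of order $\log n$ fails under the conditions of Theorem 1. The choice $\log\lambda_1=\sqrt{nV}$ succeeds there without knowledge of $\sigma$.

Last, we locate the source of the failure. Let $Z^*$ be the true labels.

**Theorem 3** *Let all hyperparameters, including $\lambda_1$, be fixed. If every $\phi^*_{k,t}$ has infinite support, then for every $q>0$,*

$$\Pi(I\ne I^*\mid W,Z^*)=o_p(n^{-q}).$$

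This is proved in Appendix A.6 and needs none of (A1)–(A3). It applies to the example above. On that example, the same prior finds the correct configuration when given the labels and rejects it when it has to infer them.

## 4. Conclusion and Discussion

We have shown that a change in one topic of TOPIC-PYP can produce change points in others once the dictionary grows. The leak passes through the labels of rare words. It survives any fixed frequency threshold, and it is stopped by a penalty that grows suitably with the dictionary.

Several questions remain. First, Theorem 1 gives sufficient conditions only. We do not know what happens for $\gamma>1$, for milder changes, or for a corpus with no change, latent labels and fixed $\lambda_1$. Second, our constants are small and unoptimized, so the results do not show that any change point reported by Wang et al. (2025) is false. Last, for $m_0>1$ there is a factor $\log n$ between the penalties in Theorems 1 and 2.

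## Appendix A. Technical Materials

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K,T,N,m_0,\sigma$ and the fixed hyperparameters. We abbreviate "with probability tending to one" by w.h.p. We write $e_s$ for a unit vector and $\binom{n_s}{x_{s\cdot}}$ for a multinomial coefficient.

### A.1 Bounds for the marginal likelihood

**Lemma 1** *Put $g(x)=F(x;\rho)/\prod_sx_s!$. The following hold uniformly in $\rho$.*

*(a) If $x$ and $x'$ have the same support, then $|\log\{g(x)/g(x')\}|\le C\sum_{s:x_s>0}|\log(x_s/x'_s)|$.*

*(b) If $\tau$ is drawn in proportion to the terms of (2), then $\rho_0E|\tau|\le C$.*

*(c) If $\gamma\le1$ and $x\ne0$, then*

$$\sum_s\sum_{\ell=1}^{x_s}\binom{x_s}{\ell}a\rho_s(1-a)_{\ell-1}\frac{F(x-\ell e_s;\rho)}{F(x;\rho)}\ge1.$$

**Proof** Let $d_s=F(x+e_s;\rho)/F(x;\rho)$. The recursion in (1) gives $d_s=E\{x_s-a\tau_s+a\rho_s(\gamma+|\tau|)\}$. Hence

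$$d_s\ge(1-a)x_s,\qquad\sum_s(d_s-x_s)=a\gamma(1-\rho_0)-a\rho_0E|\tau|.\tag{A.1}$$

We claim that $d_s\ge x_s-\kappa$, where $\kappa=a/(1-a)$. Let $X$ be positive stable with $Ee^{-uX}=e^{-u^a}$. By Kanter (1975), its density has the form

$$f_X(u)=\frac\kappa\pi u^{-1-\kappa}\int_0^\pi k(\varphi)e^{-k(\varphi)u^{-\kappa}}d\varphi$$

for a positive function $k$. Thus $u^{1+\kappa}f_X(u)$ is nondecreasing, and the same holds for every positive multiple of $X$. By (2),

$$F(x;\rho)=\frac1{\Gamma(\gamma)}\int_0^\infty y^{\gamma-1}e^{-y\rho_0}\prod_sE\big(X_s^{x_s}e^{-X_s}\big)\,dy,\qquad X_s=(y\rho_s)^{1/a}X.$$

If $x_s>\kappa$, the density proportional to $u^{x_s}e^{-u}f_{X_s}(u)$ is a $\mathrm{Gamma}(x_s-\kappa,1)$ density reweighted by a nondecreasing function. Its mean is therefore at least $x_s-\kappa$. This proves the claim, which is trivial for $x_s\le\kappa$.

The claim and (A.1) give (b), and also $d_s\le x_s+a\gamma+S\kappa$. Consequently $|\log\{d_s/(x_s+1)\}|\le C/x_s$ for $x_s\ge1$. Summing these bounds gives (a).

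For (c), Leibniz's rule identifies the sum with $\partial^x\{Y(1-Y)^{-\gamma}\}(0)/F(x;\rho)$. Now $Y(1-Y)^{-\gamma}=(1-Y)^{-\gamma}-(1-Y)^{1-\gamma}$. For $\gamma\le1$, all nonconstant coefficients of $(1-Y)^{1-\gamma}$ are nonpositive. ∎

For topic $k$, let $V_k$ be the number of distinct words it uses, and let $H_s$ be the number it uses in segment $s$. Put

$$R_k=\sum_{v:x_v\ne0}\log(eM_vV/V_k),\qquad R=\sum_{v\in\mathcal V}\log(eM_v),$$

so that $R_k\le2R$. Let $\langle\cdot\rangle$ denote expectation under the normalized integrand of (3).

**Lemma 2** *Uniformly in the counts:*

*(a) $\log\widetilde{\mathcal L}=-\sum_s\log\binom{n_s}{x_{s\cdot}}+O(R_k+\log n)$.*

*(b) $\langle1\{\rho_0\le y\}\rangle\le y^{\gamma V}e^{C(R_k+\log n)}$.*

*(c) $\displaystyle\langle\rho_s\rangle\ge\frac{H_s+1}{\gamma V+1}\Big(1-C\frac{V_k+1}V\Big)$ for $s\ge1$. If $S=1$, then also $\displaystyle\langle\rho_1\rangle\ge\frac{V_k+1}{\gamma V+V_k+2}$.*

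**Proof** For a zero-one vector $x$, we have $F(x;\rho)=(\gamma)_{|x|}\prod_s(a\rho_s)^{x_s}$. Lemma 1(a) then gives, for $x_v\ne0$,

$$(eM_v)^{-C}\prod_{s\ge1}\rho_s\le g(x_v)\le(eM_v)^C.$$

Put $\zeta=(V_k+1)/(8SV)$. Restricting to the box $\zeta\le\rho_s\le2\zeta$, $s\ge1$, shows that

$$\int\rho_0^{\gamma V}\prod_{s\ge1}\rho_s^{V_k}\,d\rho\ge e^{-\gamma(V_k+1)}\zeta^{S(V_k+1)}.$$

These bounds prove (a) and (b).

For (c), expand the integrand using (2). Given the table counts, $\rho$ is Dirichlet with parameters $(\gamma V+1,\mathcal T_1+1,\dots,\mathcal T_S+1)$, and $\mathcal T_s\ge H_s$. This gives the bound for $S=1$, and the identity

$$\langle\rho_s\rangle=\langle\rho_0(\mathcal T_s+1)\rangle/(\gamma V+1).$$

Summing over $s$ and using Lemma 1(b) gives $1-\langle\rho_0\rangle\le C(V_k+1)/V$. Inserting this and $\mathcal T_s\ge H_s$ into the identity finishes the proof. ∎

We also need a formula for cutting a segment, say segment 1. Let the two parts have $n',n''$ tokens and word counts $x'_v,x''_v$. A change of variables in (3) gives

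$$\frac{\widetilde{\mathcal L}_{\rm cut}}{\widetilde{\mathcal L}}=\binom{n'+n''}{n'}\Big\langle\rho_1\int_0^1\prod_vf_v\,du\Big\rangle,\tag{A.2}$$

where the brackets refer to the uncut topic and

$$f_v=\frac{F\big((x'_v,x''_v,x_{2v},\dots);(\rho_0,u\rho_1,(1-u)\rho_1,\rho_2,\dots)\big)}{F(x_v;\rho)}.$$

### A.2 Concentration of topics and labels

Let $\chi$ be continuous and nondecreasing, with $\chi(0)=0$ and $\int y^{-\sigma}d\chi(y)<\infty$. We have $\sum_v\chi(np_v)=\int\#\{v:p_v\ge y/n\}\,d\chi(y)$. If $\bar A(p)<\infty$, the reverse Fatou lemma therefore gives

$$\limsup_n n^{-\sigma}\sum_v\chi(np_v)\le\bar A(p)\int y^{-\sigma}d\chi(y).\tag{A.3}$$

Put $\bar p_v=\max_{k,t}\phi^*_{k,t,v}$. Call $Z$ *$\xi$-balanced* if every topic has between $(1-\xi)DN/K$ and $(1+\xi)DN/K$ tokens at every moment. Call $\Phi$ *$\xi$-close* if for each $t$ there is a permutation $\varpi_t$ with $\|\phi_{k,t}-\phi^*_{\varpi_t(k),t}\|_1\le\xi$ for all $k$.

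**Lemma 3** *Assume (A1), (A2) and $\log\lambda_1=o_p(n)$.*

*(a) For every $I$, $\Pi(I\mid W)\le\lambda_1^{|I^*|-|I|}e^{O_p(\Xi)}$.*

*(b) For every $\xi>0$ there is $c_\xi>0$, which may depend on the true topics, such that w.h.p. $Z$ is $\xi$-balanced and $\Phi$ is $\xi$-close with posterior probability at least $1-e^{-c_\xi n}$.*

**Proof** We adapt the testing argument of Schwartz (1965) to a data-dependent dictionary. By (A.3) and Jensen's inequality, $E\sum_v\log(1+M_v)=O(n^\sigma)$. Hence $R$ and the number of deleted tokens are $O_p(n^\sigma)$.

Let the *pattern* $\omega$ record the dictionary and the deleted positions. Define a law $\mu$ on patterns as follows. Include each word independently with probability $q_v=\frac12\min(1,n\bar p_v)$. Choose the number of deletions uniformly from $\{0,\dots,n\}$, and then choose their positions uniformly. Since $P(v\in\mathcal V)\le2q_v$, the dictionary contributes at most $\sum_v2q_v\log(e/q_v)=O(n^\sigma)$ to $E\{-\log\mu(\omega)\}$. Thus $-\log\mu(\omega)=O_p(\Xi)$.

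For a fixed pattern $\omega'$, let $P_I^{\omega'}$ be the law of $(\Phi,Z,W)$ under the model with that pattern and configuration $I$. Let $P_*^{\omega'}$ be the true marginal law of the words at its retained positions. For every distribution $\phi$, we have $\binom{n_s}{x_{s\cdot}}^{-1}\ge\prod_v\phi_v^{x_{sv}}$. Apply (4) and Lemma 2(a) for each $Z$, and sum over $Z$. This gives

$$P^\omega_{I^*}(W)\ge e^{-C(R+\log n)}P_*^\omega(W).$$

On the other hand, for any event $\mathcal E$,

$$E\left\{\mu(\omega)\frac{P_I^\omega(\mathcal E,W)}{P_*^\omega(W)}\right\}\le\sum_{\omega'}\mu(\omega')P_I^{\omega'}(\mathcal E).$$

Both sides may be restricted to patterns with at most $n^{(1+\sigma)/2}$ deletions. With the supremum taken over these, Markov's inequality gives

$$\Pi(I,\mathcal E\mid W)\le\lambda_1^{|I^*|-|I|}e^{O_p(\Xi)}\sup_{\omega'}P_I^{\omega'}(\mathcal E).\tag{A.4}$$

Taking the sure event proves (a). Balance follows from (A.4) and Hoeffding's inequality over documents.

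For closeness, we use the following fact (Anandkumar et al., 2014). When $\alpha$ is known, the law of three words determines $\sum_k\phi_k^{\otimes2}$ and $\sum_k\phi_k^{\otimes3}$. These tensors determine linearly independent topics up to permutation.

Suppose that the document laws of a sequence of topic tuples converge pointwise to the true law. By Scheffé's lemma, the one-word laws $K^{-1}\sum_k\phi_k$ converge in $\ell_1$, so the tuples are tight. By the fact above, every limit point is a permutation of the truth.

It follows that there are $\delta>0$ and finitely many pairs of a moment and a document with the following property: any $\Phi$ that is not $\xi$-close misstates the probability of one of them by at least $\delta$. Let $\mathcal E$ be the event that $\Phi$ is not $\xi$-close while all their empirical frequencies are within $\delta/3$ of the truth. Hoeffding's inequality makes the supremum in (A.4) exponentially small in $n$. The observed corpus satisfies the frequency condition w.h.p. ∎

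### A.3 The rare words of the corpus

Assume (A3) with $0<\eta\le1$. A word is *exceptional* if it is emitted by one of the true topics $2,\dots,K$, or by topic 1 on both sides of $t_0$. The other dictionary words are *ordinary*.

List the tokens of each word in a uniformly random order, drawn once. The *type* of a word is the resulting sequence $y=(t_1,\dots,t_m)$ of moments. The *context* of a token consists of the other $N-1$ words in its document, before deletions.

Let $P_t(w)$ be the true law of $N-1$ words of a document at moment $t$, and let $\vartheta_{k,t}(w)=E(\theta_k\mid w)$. The context of a token from topic 1 is independent of that token's word and has law

$$P^1_t(w)=K\vartheta_{1,t}(w)P_t(w).$$

**Lemma 4** *(a) W.h.p., $cA_*n^\sigma\le V\le CA_*n^\sigma$, at most $C\eta V$ words are exceptional, and $\sum_{v\in\mathcal V}\log^2(eM_v)\le CV$.*

*(b) There is a law $\nu$ on types, giving length $m\ge m_0$ probability proportional to $\Gamma(m-\sigma)/m!$, with the following property. For each type $y$ and each finitely supported function $G$ with values in $[0,1]$, w.h.p.*

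$$\sum_{v\text{ ordinary of type }y}G(\text{contexts of }v)\ge\{\nu_y\,EG(w_1,\dots,w_m)-C\eta\}V,$$

*where the $w_i\sim P^1_{t_i}$ are independent.*

**Proof** We use the occupancy theorem of Karlin (1967); see Gnedin et al. (2007). Take $n'$ independent draws from a law $\psi$ with finite $A(\psi)$. The number of distinct words is $\{\Gamma(1-\sigma)A(\psi)+o_p(1)\}n'^\sigma$. The number seen exactly $m$ times is $\{\sigma\Gamma(m-\sigma)A(\psi)/m!+o_p(1)\}n'^\sigma$, and these coefficients sum to the first one. When $A(\psi)=0$, both statements follow from (A.3). Applying them to topic 1 on each side of $t_0$ gives the lower bound on $V$.

Condition on the true labels. By (A.3) with $\chi(y)=\min(1,y)$, the expected number of exceptional words is at most $C\eta A_*n^\sigma$. Resampling one token lowers this number by at most one, and at most two tokens per exceptional word can lower it. The Efron–Stein inequality bounds its variance by twice its mean. Chebyshev's inequality gives the stated bound.

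Next, for $M_v\ge1$,

$$\log^2(eM_v)\le8\log^2(1+n\bar p_v)+8M_v/(1+n\bar p_v).$$

By (A.3), the first terms sum to at most $CA_*n^\sigma$. The second terms add up to a sum of independent bounded nonnegative variables, one for each token, with mean at most $CA_*n^\sigma$. This proves the remaining bounds in (a).

For (b), first count words separately in the two samples from topic 1. Choose $v_0$ larger than all words in the support of $G$. Condition on the true labels and on the corpus with all words above $v_0$ masked. On a side with $A(\psi^\pm)>0$, the masked tokens of topic 1 are independent and identically distributed. Given their number, the ordered $m$-tuples forming words of count $m$ are therefore uniformly distributed disjoint tuples.

By the law of large numbers, the empirical distribution of the moments of these tokens tends to the uniform law on that side, and that of their masked contexts at moment $t$ tends to the masked version of $P^1_t$. The law of large numbers for sampling without replacement now gives the product law in (b), with $\nu$ determined by the occupancy theorem. Passing from the two samples to the ordinary words of the corpus changes each count, including $V$, by at most twice the number of exceptional words. ∎

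By the Cauchy–Schwarz inequality, any $\varepsilon V$ dictionary words satisfy $\sum\log(eM_v)\le C\sqrt\varepsilon\,V$. In particular,

$$R\le CV,\qquad R_k\le C\sqrt\varepsilon\,V\quad\text{whenever }V_k\le\varepsilon V.\tag{A.5}$$

### A.4 The proof of Theorem 1

We work on the high-probability events of Lemmas 3 and 4, with $n$ large. Let $f(Z)$ be the Dirichlet-multinomial prior probability of the labels, and define the probability distribution

$$\widetilde\Pi(I,Z)\propto p(I)f(Z)\prod_k\widetilde{\mathcal L}_k.$$

By (4), it agrees with the posterior up to factors $n^{\pm C}$. Since $\log n=o(V)$, exponential bounds in $V$ transfer between the two. There are finitely many configurations, so it suffices to treat each separately. Fix a configuration $I$ in which topic $k$ is static. In Steps 1 and 2, "balanced" means $\frac12$-balanced.

**Step 1: Borrowed words favor a cut.**

Put $m=m_0+1$. Let $U(Z)$ count the ordinary words of count $m$ whose tokens all have label $k$. Obtain $I'$ from $I$ by cutting topic $k$ at $t_0$. We show that, for balanced $Z$,

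$$\widetilde\Pi(I,Z)\le\exp\{C\sqrt\eta\,V-cU(Z)\}\,\widetilde\Pi(I',Z).\tag{A.6}$$

In (A.2), consider the quotients $f_v/\{u^{x'_v}(1-u)^{x''_v}\}$. There are three cases.

- If $x''_v=0$, then $f_v=Eu^\tau$ with $\tau\le x'_v$, so the quotient is at least one. The case $x'_v=0$ is symmetric.
- For a word counted by $U$, we have in addition $P(\tau=1)\ge c$, uniformly in $\rho$, by (2). Since $m\ge2$, the quotient is at least $1+c\min(u,1-u)$.
- If $x'_vx''_v>0$, use Lemma 1(a) to compare the numerator of $f_v$ with its value at counts $(1,1)$, and the denominator with its value at count $1$. Binomial probabilities are at most one, so the quotient is at least $\rho_1u(1-u)(eM_v)^{-C}$.

Words in the last case are exceptional, so their number $J$ is at most $C\eta V$. Their factors $(eM_v)^{-C}$ multiply to at least $e^{-C\sqrt\eta V}$. Since $J\le V_k$, Jensen's inequality and Lemma 2(c) give

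$$\langle\rho_1^{J+1}\rangle\ge\Big(\frac{J+1}{\gamma V+J+2}\Big)^{J+1}\ge e^{-C\sqrt\eta V}.$$

The remaining factor $\binom{n'+n''}{n'}u^{n'}(1-u)^{n''}$ is a Beta density divided by $n'+n''+1$. By balance, this density puts at least half its mass on a fixed compact subinterval of $(0,1)$. Finally, $p(I)/p(I')\le Ce^{\eta V}$. This proves (A.6).

**Step 2: A static topic cannot keep many words.**

We show that for each $\varepsilon\in(0,1]$ there is $c(\varepsilon)>0$ such that, for all sufficiently small $\eta$,

$$\widetilde\Pi(I,V_k\ge\varepsilon V)\le e^{-c(\varepsilon)V}.\tag{A.7}$$

We also show that $\varepsilon=0$ is allowed when $\gamma\le\gamma_0$.

By Lemma 4(b), there are at least $2c_1V$ ordinary words of count $m$, for a constant $c_1>0$. Let

$$\mathcal A_h=\{I,\ V_k\ge\varepsilon V,\ U=h\}.$$

Take a balanced $Z\in\mathcal A_h$ with $h\le c_1V$. Choose one of these words not counted by $U$, and give all its tokens label $k$. There are at least $c_1V$ such moves, and each ends in $\mathcal A_{h+1}$. Each element of $\mathcal A_{h+1}$ has at most $K^m(h+1)$ preimages.

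To compare weights, remove the $m$ tokens from the counts while keeping $V$ fixed. Reinserting them in topic $k$ multiplies its likelihood by at least $a\gamma(1-a)_{m-1}\langle\rho_1\rangle n^{-m}$. Reinserting them with their old labels multiplies the product of likelihoods by at most $C\gamma n^{-m}$. Here we used balance and the bound $F(x;\rho)\le C\gamma$ for $1\le|x|\le m$. The move changes $f(Z)$ by a bounded factor. None of these constants depends on $\gamma\le1$.

After the removal, topic $k$ still uses at least $\max(h,\varepsilon V-1)$ words. Lemma 2(c) therefore gives

$$\widetilde\Pi(\mathcal A_{h+1})\ge c_2\max\Big\{\frac{V}{\gamma V+h+2},\frac{\varepsilon V}{3(h+1)}\Big\}\,\widetilde\Pi(\mathcal A_h,\ Z\text{ balanced}),$$

with $c_2$ independent of $\gamma$ and $\varepsilon$. Put $\gamma_0=\min(1,c_2/4)$. If $\varepsilon>0$ or $\gamma\le\gamma_0$, there is $\varepsilon'\in(0,c_1/2)$ such that the multiplier is at least two for all $h\le2\varepsilon'V$. Iteration gives

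$$\widetilde\Pi(\mathcal A_h)\le2^{-\lfloor\varepsilon'V\rfloor}+2\,\widetilde\Pi(Z\text{ unbalanced}),\qquad h\le\varepsilon'V.$$

By (A.6), the balanced labelings with $U>\varepsilon'V$ have total mass at most $\exp(C\sqrt\eta\,V-c\varepsilon'V)$ in configuration $I$. Together with Lemma 3(b), this proves (A.7). The case $\varepsilon=0$ is the second assertion of Theorem 1.

For the first assertion, suppose from now on that all topics except possibly $j$ are static in $I$, and fix $k\ne j$. Obtain $I''$ by giving topic $k$ the same segments as topic $j$. We will show that, in $I''$, topic $j$ cannot keep almost all words to itself.

**Step 3: Documents do not resist a transfer from $j$ to $k$ on average.**

Extend $\widetilde\Pi(I'',\cdot)$ to pairs $(Z,\rho)$ by leaving the vector $\rho$ of topic $j$ unintegrated in (3). By Lemma 2(b) and (A.5), there is a constant $\rho_*\in(0,1)$ such that $\rho_0\ge\rho_*$ outside a set of mass $e^{-V}$. Fix $\delta>0$ with

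$$\beta=(1-\delta)^3/(1-\rho_*)>1.$$

Choose $m_1$ so that the set $\mathcal Y$ of types with length between $m_0$ and $m_1$ has $\nu(\mathcal Y)\ge1-\delta/4$.

For true topics $k',k''$ with $1\in\{k',k''\}$, we have

$$\sum_wP^1_t(w)\frac{\vartheta_{k',t}(w)}{\vartheta_{k'',t}(w)}\ge1.\tag{A.8}$$

Indeed, each $\vartheta$ has mean $1/K$ under $P_t$. This gives equality if $k''=1$, and the Cauchy–Schwarz inequality gives (A.8) if $k'=1$. Choose finite sets $\mathcal C_t$ of contexts of positive probability such that all these sums, restricted to $\mathcal C_t$, are at least $(1-\delta/4)^{1/m_1}$.

A *candidate* is an ordinary word with type in $\mathcal Y$ whose contexts all lie in the corresponding sets $\mathcal C_t$. W.h.p. every word appearing in these sets has count above $m_1$. Hence different candidate tokens lie in different documents, and these documents have no deletions. A candidate is *movable* if all its tokens have label $j$. For token $i$ of a movable word $v$, put

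$$r_{v,i}=\frac{\alpha+\#\{\text{other tokens of its document with label }k\}}{\alpha+\#\{\text{other tokens of its document with label }j\}}.$$

This is the factor by which $f(Z)$ changes when the token is relabeled $k$.

We claim that there are constants $\varepsilon_1,c_3>0$ such that the following holds for small $\eta$. Outside a set of mass $e^{-c_3V}$, every $Z$ with $\max_{k'\ne j}V_{k'}\le\varepsilon_1V$ satisfies

$$\sum_{y\in\mathcal Y}\ \min_B\sum_{v\text{ movable of type }y}\ \prod_{i\in B}r_{v,i}\ge(1-\delta)V,\tag{A.9}$$

where $B$ ranges over the nonempty sets of token indices.

It suffices to prove this under the exact posterior. Condition on $I''$, on a $\xi$-close $\Phi$, and on the labels of all candidate tokens. Neither $\psi^-$ nor $\psi^+$ is a true topic on the opposite side of $t_0$. For small $\xi$, a static fitted topic can therefore be matched to neither. Thus $1\in\{\varpi_t(j),\varpi_t(k)\}$ for every $t$.

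Given $\Phi$ and $W$, labels in different documents are independent. The $r_{v,i}$ are therefore conditionally independent. By Bayes' rule, a token with context $w$ has conditional mean $E_\Phi(\theta_k\mid w)/E_\Phi(\theta_j\mid w)$. As $\xi\to0$, this tends to $\vartheta_{\varpi_t(k),t}(w)/\vartheta_{\varpi_t(j),t}(w)$, uniformly on $\mathcal C_t$.

Every product in (A.9) lies in $[0,(1+N/\alpha)^{m_1}]$. Under the stated condition on $Z$, at most $K\varepsilon_1V$ candidates are not movable. Apply Lemma 4(b) to the finitely many products of limiting ratios, restricted to the sets $\mathcal C_t$, and use (A.8). For small $\varepsilon_1,\eta,\xi$, each inner sum in (A.9) then has conditional mean at least

$$\{(1-\delta/4)\nu_y-\delta/(4|\mathcal Y|)\}V.$$

By Hoeffding's inequality, it falls below its mean by $\delta V/(4|\mathcal Y|)$ with probability at most $e^{-cV}$. A union bound over $y$ and $B$ proves (A.9). Only $\mathcal C_t$ and $\xi$ depend on the true topics. They affect how large $n$ must be, but not $\varepsilon_1$, $c_3$ or the admissible $\eta$.

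**Step 4: The transfer increases the posterior mass.**

For $h\ge0$, let

$$\mathcal B_h=\{I'',\ V_k=h,\ V_{k'}\le\varepsilon_1V\text{ for }k'\notin\{j,k\}\}.$$

Call $(Z,\rho)$ *good* if $\rho_0\ge\rho_*$, (A.9) holds, and $Z$ is $\xi$-balanced. Take a good state in $\mathcal B_h$ with $h\le\varepsilon_1V$.

A move selects a movable word $v$, a segment $s$, and a set $B$ of $\ell\ge1$ tokens of $v$ in $s$. It relabels them $k$ and leaves $\rho$ unchanged. The result lies in $\mathcal B_{h+1}$. By (3), the weight is multiplied by

$$\prod_{i\in B}r_{v,i}\cdot\frac{n_{js}!\,n_{ks}!}{(n_{js}-\ell)!\,(n_{ks}+\ell)!}\cdot\frac{F(x_v-\ell e_s;\rho)}{F(x_v;\rho)}\cdot\langle F(\ell e_s;\cdot)\rangle_k.$$

Here $n_{js},n_{ks}$ are the segment sizes of the two topics, $x_v$ is the count vector in topic $j$, and the brackets refer to topic $k$. For small $\xi$, the second factor is at least $1-\delta$. After decreasing $\varepsilon_1$ if necessary, Lemma 2(c) gives

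$$\langle F(\ell e_s;\cdot)\rangle_k\ge a\gamma(1-a)_{\ell-1}\langle\rho_s\rangle_k\ge(1-\delta)\,a(1-a)_{\ell-1}\frac{H_s+1}V,$$

where $H_s$ refers to topic $k$ before the move.

Attach to this move the coefficient

$$\frac{\rho_s}{(1-\rho_0)(H_s+1)}.$$

A move is undone by choosing one of the $H_s+1$ words now used by topic $k$ in $s$ and returning its tokens to $j$. Since $\sum_{s\ge1}\rho_s=1-\rho_0$, the coefficients of all moves into any one state sum to at most one.

Now sum coefficient times weight ratio over all moves out of the good state. The result is at least

$$\frac{(1-\delta)^2}{(1-\rho_0)V}\sum_v\sum_{s,B}a\rho_s(1-a)_{|B|-1}\frac{F(x_v-|B|e_s;\rho)}{F(x_v;\rho)}\prod_{i\in B}r_{v,i}.$$

The multipliers of the products depend on $v$ only through its type. For each type they sum to at least one, by Lemma 1(c). By (A.9), the display is therefore at least $\beta$. Summing over $Z$ and integrating over $\rho$ gives

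$$\widetilde\Pi(\mathcal B_{h+1})\ge\beta\,\widetilde\Pi(\mathcal B_h,\ \text{good}),\qquad h\le\varepsilon_1V.$$

The states in these sets that are not good have exponentially small mass. Iterating $\lfloor\varepsilon_1V/2\rfloor$ times yields a constant $c_4>0$ with

$$\widetilde\Pi\Big(I'',\ \max_{k'\ne j}V_{k'}\le\varepsilon_1V/2\Big)\le e^{-c_4V}.\tag{A.10}$$

**Step 5: Return to $I$.**

Refining a segmentation cannot increase $\prod_s\binom{n_s}{x_{s\cdot}}$. If $V_k\le\varepsilon V$, Lemma 2(a) and (A.5) therefore give

$$\widetilde\Pi(I,Z)\le e^{C(\sqrt\varepsilon+\eta)V}\,\widetilde\Pi(I'',Z).$$

Choose $0<\varepsilon\le\varepsilon_1/2$ with $C\sqrt\varepsilon\le c_4/4$. Then choose $\eta$ small enough for Steps 2 and 3, and with $C\eta\le c_4/4$. By (A.10), the part of $I$ on which $\max_{k'\ne j}V_{k'}\le\varepsilon V$ has mass at most $e^{-c_4V/2}$. Applying (A.7) to each static topic bounds the rest by $Ke^{-c(\varepsilon)V}$. ∎

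### A.5 The proof of Theorem 2

By Lemma 3, we may restrict to $|I|\le|I^*|$ and to $\xi$-close $\Phi$. Take $2\xi$ smaller than the distance between any two distinct true topics.

Suppose that fitted topic $k$ has no change at $t$. Its true matches at $t-1$ and $t$ are then the same distribution. A true topic that changes at $t$ differs from every true topic at $t-1$, because the others are unchanged and the topics at $t$ are distinct. Hence true topic $\varpi_t(k)$ does not change at $t$, and $\varpi_t(k)=\varpi_{t-1}(k)$.

It follows that every true change forces a change in its fitted match. Since $|I|\le|I^*|$, there are no other fitted changes. Consecutive permutations thus agree on at least $K-1$ topics, and so they are equal. Therefore $I$ is a relabeling of $I^*$. ∎

### A.6 The proof of Theorem 3

Given $Z^*$, the posterior factorizes over topics, so fix one topic $k$ with segmentation $I_k$. Constants here may depend on the truth. By dominated convergence, the expected number of distinct words is at most $\sum_v\min(1,n\bar p_v)=o(n)$. Hence $o_p(n)$ tokens are deleted, and $R\le V\log(en/V)=o_p(n)$.

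Condition on the true labels, the deleted tokens and the word totals in every true segment of every topic. Within each true segment, the retained words of topic $k$ are then in uniformly random order.

**Step 1: Missing changes.**

Define

$$\Delta(I_k)=\sum_{\text{segments }s}\log\binom{n_s}{x_{s\cdot}}-\sum_{\text{moments }t}\log\binom{n_t}{x_{t\cdot}}.$$

Then $e^{-\Delta(I_k)}$ is the probability of obtaining the observed moment-by-word table when tokens are shuffled within the segments of $I_k$.

For the true segmentation $I_k^*$, shuffling gives the conditional law of the table. There are at most $\prod_{v\in\mathcal V}(M_v+1)^T\le e^{TR}$ tables. Thus $\Delta(I^*_k)\le TR+\log n$ with probability at least $1-1/n$.

If $I_k$ misses a true change, some fixed word has different limiting frequencies at two moments of one segment. Hoeffding's inequality for sampling without replacement gives $\Delta(I_k)\ge cn$ w.h.p. By (4) and Lemma 2(a), $\mathcal L(I_k)/\mathcal L(I^*_k)\le e^{-cn+o_p(n)}$.

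**Step 2: Additional changes.**

Let $I_k$ strictly refine $I^*_k$, and remove one false change point. By induction, it suffices to show that the ratio (A.2) for restoring this point is $o_p(n^{-q})$ for every $q$.

Condition also on the counts of the coarser segmentation, and write $m_v=x'_v+x''_v$. The vector $x'$ has the hypergeometric law

$$P_0(x')=\prod_v\binom{m_v}{x'_v}\Big/\binom{n'+n''}{n'}.$$

Setting the two corresponding variables equal in the generating function (2) shows that $Q_v(x'_v)=\binom{m_v}{x'_v}f_v$ is a probability distribution on $\{0,\dots,m_v\}$. The ratio (A.2) is therefore at most $Q(x')/P_0(x')$, where

$$Q=\Big\langle\int_0^1\prod_vQ_v\,du\Big\rangle$$

is a probability distribution fixed by the conditioning.

Fix $r$ words of positive probability in this segment. W.h.p. each has $m_v\ge cn$, and $u_0=n'/(n'+n'')$ is bounded away from zero and one. Let $\mathcal E$ be the event that $|x'_v-u_0m_v|\le n^{2/3}$ for all $r$ words. This event also holds w.h.p.

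By Lemma 1(a), the values $Q_v(i)$ are comparable to one another when $i/m_v$ lies in a fixed compact subinterval of $(0,1)$, uniformly in $u$ and $\rho$. Each is therefore at most $C/m_v$. Hence $Q(\mathcal E)=O(n^{-r/3})$. Since $E_{P_0}(1_{\mathcal E}Q/P_0)\le Q(\mathcal E)$, the ratio is $O_p(n^{-r/3})$. The support is infinite, so $r$ is arbitrary, and (4) completes the proof. ∎
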